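\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cB}{\mathcal{B}}\newcommand{\cC}{\mathcal{C}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}\newcommand{\cK}{\mathcal{K}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\x}{\mathbf{x}}\newcommand{\y}{\mathbf{y}}\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\sD}{s_{\rm D}}\newcommand{\sI}{s_{\rm I}}\newcommand{\E}{\mathbb{E}}

\title{On the Inequivalence of Insertions and Deletions in Non-Binary Codes Correcting Adjacent Transpositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
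\maketitle

\begin{abstract}
By a classical theorem of Levenshtein, a code corrects $s$ deletions if and only if it corrects $s$ insertions. This paper asks whether the equivalence survives when the code must also correct $t$ adjacent transpositions. It does over the binary alphabet, and we show that it fails over every larger one. We then measure the effect on code sizes. Consider $q$-ary codes of length $n$ correcting $t$ transpositions and $n-k$ insertions and deletions, with a prescribed number of each kind. When $k\le n/512$, $q\ge10^9(n/k)^2$ and $qk^2/n\le t\le k^3/n$, we determine the logarithm of the maximum size to within a factor $O(\log(n/k))$, for every split between insertions and deletions. Consequently, for any fixed positive fraction of transpositions and every sufficiently large $q$, there is a noise level at which the best rate against insertions is $\Omega(\sqrt q/\log q)$ times the best rate against the same number of deletions.
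\end{abstract}

\section{Introduction}
Consider a sequence over an alphabet of size $q$. A deletion removes one of its symbols, an insertion adds one, and an adjacent transposition (a transposition, in what follows) exchanges two neighboring symbols. Together with substitutions, these operations define the Damerau--Levenshtein metric \cite{Damerau,Lev}. Transpositions may be applied one after another, so a symbol can travel far from its original position.

Levenshtein \cite{Lev} proved in 1966 that correcting $s$ deletions, correcting $s$ insertions and correcting any mixture of $s$ such errors are the same requirement on a code. This is why most of the literature treats deletions only, and Cullina and Kiyavash \cite{CK} improved the upper bound on code sizes by optimizing over the mixture. The equivalence has been extended to bursts \cite{Schoeny} and to arrays \cite{Stylianou}. Insertions and deletions are known to behave differently when unique decoding is replaced by list decoding \cite{HSS,Banerjee} or by covering \cite{XSG}.

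Gabrys \emph{et al.} \cite{GYM} constructed binary codes correcting one deletion and several transpositions, and Wang \emph{et al.} \cite{WVT} studied an asymmetric version of that problem. For a constant total number $T$ of errors of all four types, Bui \emph{et al.} \cite{Bui} recently gave explicit binary codes with redundancy $(2T+o(1))\log n$. When the number of errors is linear in the length $n$, asymptotically good codes go back to Schulman and Zuckerman \cite{SZ}. Guruswami and Wang \cite{GW} treated a fraction of deletions close to one over large alphabets, without transpositions. Kova\v{c}evi\'c \emph{et al.} \cite{KKG} bounded the rates of codes for disjoint transpositions alone.

The closest work to ours is that of Ye and Ge \cite{YG}. They defined codes with a separate budget for each error type and bounded their size by $O(q^n/n^T)$ when the total $T$ is constant. The order of this bound does not distinguish insertions from deletions. They also observed that deletions and transpositions, which commute over the binary alphabet \cite{GYM}, do not commute over larger alphabets. This observation suggests a question which, to our knowledge, has not been considered: \emph{does Levenshtein's equivalence hold in the presence of transpositions, and if not, how does the size of an optimal code depend on the split between insertions and deletions?}

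In this paper, we first show that the equivalence holds for all parameters exactly when $q=2$. For $q\ge4$, a code correcting $s$ insertions must withstand $t+\Theta(s\sqrt t)$ transpositions before it is guaranteed to correct $s$ deletions and $t$ transpositions. We then turn to our main result, on the maximum size $M$ of a code correcting $\sD$ deletions, $\sI$ insertions and $t$ transpositions. Put $k=n-\sD-\sI$ and assume that $1\le k\le n/512$, $q\ge10^9(n/k)^2$ and $qk^2/n\le t\le k^3/n$. We prove that
\[
c\Lambda\le\log M\le C\Lambda\log\frac nk,\qquad\text{where}\quad
\Lambda=\frac{qk^4}{tn^2}\min\left\{\Big(\frac{n}{k+\sD}\Big)^{3/2},\ \frac nk\right\}
\]
and $c,C>0$ are absolute constants. Thus, up to the logarithmic factor, deletions cost no more than insertions until $\sD$ reaches about $k^{2/3}n^{1/3}$. Beyond that point the rate decays like $\sD^{-3/2}$, and it loses a factor $n/k$ in total. This factor can be of order $\sqrt q$, with $q$ fixed and $n\to\infty$. The lower bound is an existence result, and the numerical constants have not been optimized.

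Section~\ref{sec_pre} fixes notation and gives a criterion for confusability. Section~\ref{sec_equiv} compares the classes of codes obtained from different splits. The upper and lower bounds on code sizes are proved in Sections~\ref{sec_upper} and~\ref{sec_lower}, respectively, and Section~\ref{sec_concl} lists some open problems.

\section{Preliminary}\label{sec_pre}
Write $[n]=\{1,\ldots,n\}$ and $\Sigma_q=\{0,\ldots,q-1\}$. Logarithms are to base $2$, and constants implied by $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise. For $\x\in\Sigma_q^n$ and an interval $I\subseteq[n]$, let $\x_I$ be the substring of $\x$ on $I$. For two intervals, $I<I'$ means that $I$ lies entirely to the left of $I'$.

Let $\cD_s(\x)$, $\cI_s(\x)$ and $\cT_{\le t}(\x)$ be the sets of sequences obtained from $\x$ by $s$ deletions, by $s$ insertions and by at most $t$ successive transpositions, respectively. These operators act on sets by taking unions. We use a standard fact about transpositions: $\bv\in\cT_{\le t}(\bu)$ if and only if there is a permutation $\pi$ with at most $t$ inversions such that $v_p=u_{\pi(p)}$ for all $p$. Such a permutation satisfies
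\begin{equation}\label{eq_disp}
\sum_p|\pi(p)-p|\le2t,
\end{equation}
because a transposition moves two symbols by one place each.

The following definition is the substitution-free case of the one in \cite[Section VI]{YG}. We always assume that $\sD+\sI<n$.

\begin{definition}
Let $\cB_{\sD,\sI,t}(\x)$ be the set of sequences obtained from $\x\in\Sigma_q^n$ by $\sD$ deletions, $\sI$ insertions and at most $t$ transpositions, applied in any order. Two sequences, possibly equal, are \emph{confusable} if these sets intersect. A set $\cC\subseteq\Sigma_q^n$ is an \emph{$(\sD,\sI,t)$-code} if no two distinct members are confusable. The maximum size of such a code is denoted by $M_q(n;\sD,\sI,t)$.
\end{definition}

We need two known results.

\begin{lemma}[\cite{Lev}]\label{lem_lev}
Let $\bv,\bv'$ have the same length, at least $s$. Then $\cI_s(\bv)\cap\cI_s(\bv')\ne\emptyset$ if and only if $\cD_s(\bv)\cap\cD_s(\bv')\ne\emptyset$.
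\end{lemma}

\begin{lemma}[\cite{GYM}, {\cite[Lemma II.1]{YG}}]\label{lem_order}
For $\x\in\Sigma_q^n$ with $n\ge2$, we have $\cD_1(\cT_{\le t}(\x))\subseteq\cT_{\le t}(\cD_1(\x))$. Equality holds when $q=2$.
\end{lemma}

Throughout the paper, we put
\[
k=n-\sD-\sI,\qquad m=n-\sI=k+\sD,\qquad
\cK_{\sD,\sI,t}(\x)=\cD_{\sI}\big(\cT_{\le t}(\cD_{\sD}(\x))\big)\subseteq\Sigma_q^k .
\]
The next lemma says that, as far as confusability is concerned, an insertion acts as a deletion which has to wait until the transpositions are over.

\begin{lemma}\label{lem_crit}
Sequences $\x,\x'\in\Sigma_q^n$ are confusable if and only if $\cK_{\sD,\sI,t}(\x)\cap\cK_{\sD,\sI,t}(\x')\ne\emptyset$.
\end{lemma}
\begin{IEEEproof}
Let $\z\in\cB_{\sD,\sI,t}(\x)$. At least $n-\sD$ of the original symbols of $\x$ survive in $\z$. Choose exactly $n-\sD$ of them, and let $\bu$ and $\bv$ be the subsequences that they form in $\x$ and in $\z$. A transposition reverses the order of at most one pair of chosen symbols, and the other operations reverse none. Hence $\bv\in\cT_{\le t}(\bu)$, and $\z\in\cI_{\sI}(\bv)$. It follows that $\cB_{\sD,\sI,t}(\x)=\cI_{\sI}(\cT_{\le t}(\cD_{\sD}(\x)))$, the reverse inclusion being trivial. Now apply Lemma~\ref{lem_lev}.
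\end{IEEEproof}

Our bounds on code sizes are expressed in terms of
\[
\gamma=\min\big\{(n/m)^{1/2},(n/k)^{1/3}\big\}\ge1,\qquad
\Lambda=\frac{qk^4\gamma^3}{tn^2},
\]
and they hold under the conditions
\begin{equation}\label{eq_H}
n\ge512k,\qquad q\ge10^9\Big(\frac nk\Big)^2,\qquad \frac{qk^3\gamma^3}{n^2}\le t\le\frac{k^3}{n}.
\end{equation}
Since $\gamma^3\le n/k$, these conditions cover the range given in the introduction.

\section{On the Equivalence of Insertions and Deletions}\label{sec_equiv}
This section compares the classes of codes themselves. We first find the alphabets over which the split between insertions and deletions is irrelevant. We then estimate how many additional transpositions compensate for the difference.

\subsection{Exchanging one insertion for one deletion}
\begin{theorem}\label{thm_equiv}
Let $\sD\ge0$ and $\sI,t\ge1$. Every $(\sD+1,\sI-1,t)$-code in $\Sigma_q^n$ is an $(\sD,\sI,t)$-code. Furthermore,
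\begin{enumerate}[$(i)$]
\item if $q=2$, the converse holds;
\item if $q\ge3$ and $n\ge\sD+\sI+2t+1$, the converse fails.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem_order} gives $\cK_{\sD,\sI,t}(\x)\subseteq\cK_{\sD+1,\sI-1,t}(\x)$, with equality when $q=2$. By Lemma~\ref{lem_crit}, this proves the first assertion and (i).

For (ii), let $s=\sD+\sI$ and $p=n-s-2t-1$, and take
\[
\x=0^{2t}\,2^{\sD+1}\,1^{p+1}\,2^{\sI-1},\qquad \x'=1^{s+1}\,0^{2t}\,1^{p}.
\]
In $\x$, delete the first run of $2$s, move the first $1$ to the left by $t$ places, and delete the remaining $2$s. In $\x'$, delete $\sD+1$ leading $1$s, move the last leading $1$ to the right by $t$ places, and delete the other $\sI-1$ leading $1$s. Both procedures give $0^t10^t1^p$. So $\{\x,\x'\}$ is not an $(\sD+1,\sI-1,t)$-code.

Suppose now that $\y\in\cK_{\sD,\sI,t}(\x)\cap\cK_{\sD,\sI,t}(\x')$. Then $\y$ contains no $2$, so it consists of all the $0$s and $1$s of $\x$. Let $\operatorname{inv}(\y)$ be the number of pairs of positions in which a $1$ precedes a $0$. All $0$s of $\x'$ and at least one of its leading $1$s survive in $\y$. Therefore $\operatorname{inv}(\y)\ge2t-t=t$.

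On the other hand, after $\sD$ deletions from $\x$, some $2$ still separates all the $0$s from all the $1$s. Since $\operatorname{inv}(\y)>0$, this $2$ takes part in a transposition. A further $\operatorname{inv}(\y)\ge t$ transpositions exchange a $0$ with a $1$. The total exceeds $t$, a contradiction. Hence $\{\x,\x'\}$ is an $(\sD,\sI,t)$-code.
\end{IEEEproof}

\begin{example}
The maximum sizes already differ for $q=4$ and $n=3$. We have $\cK_{0,1,1}(021)=\{01,02,20,12,21\}$ and $\cK_{0,1,1}(130)=\{10,13,31,03,30\}$. Together with the four constant sequences, this gives $M_4(3;0,1,1)\ge6$. In a $(1,0,1)$-code, each symbol is repeated in at most one codeword. Moreover, any two sequences without repetitions have two symbols in common and are therefore confusable. Hence $M_4(3;1,0,1)\le5$.
\end{example}

\subsection{Compensating by additional transpositions}
Let $t_q^*(s,t)$ be the least $t'$ such that every $q$-ary $(0,s,t')$-code, of any length greater than $s$, is an $(s,0,t)$-code.

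\begin{theorem}\label{thm_exchange}
For $q\ge4$ and $s,t\ge1$, it holds that
\[
t+\frac s2\big\lfloor\sqrt{2t}\big\rfloor\le t_q^*(s,t)\le t+2s\big\lfloor\sqrt t\big\rfloor .
\]
\end{theorem}
\begin{IEEEproof}
A member of $\cT_{\le t}(\cD_s(\x))$ arises from a permutation of the retained positions with at most $t$ inversions. Extend it to $[n]$ by fixing the deleted positions. If $c$ symbols cross a given deleted position from left to right, then $c$ symbols cross it from right to left. These symbols form $c^2$ inversions among themselves, so $c\le\lfloor\sqrt t\rfloor$. The deleted position lies in $2c$ inversions. Hence $\cT_{\le t}(\cD_s(\x))\subseteq\cD_s(\cT_{\le t'}(\x))$ for $t'=t+2s\lfloor\sqrt t\rfloor$, and the upper bound follows from Lemma~\ref{lem_crit}.

For the lower bound, let $a=\lfloor\sqrt{2t}\rfloor$ and $r=2t-a^2$, and take
\[
\x=0^a\,2^s\,1^a\,0\,1^r,\qquad \x'=1^a\,3^s\,0^a\,1^r\,0 .
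\]
After the $2$s and $3$s are deleted, $a^2+r=2t$ transpositions turn one sequence into the other. So $\{\x,\x'\}$ is not an $(s,0,t)$-code.

Suppose that $\y\in\cD_s(\cT_{\le t'}(\x))\cap\cD_s(\cT_{\le t'}(\x'))$. The deleted symbols must be exactly the $2$s and the $3$s. Since $\operatorname{inv}(\x')-\operatorname{inv}(\x)=2t$, the two derivations together contain at least $2t$ exchanges of a $0$ with a $1$. Fix $i\in[s]$. After the transpositions, let the $i$-th $2$ be preceded by $\alpha$ zeros and $\beta$ ones, and let the $i$-th $3$ be preceded by $\alpha'$ zeros and $\beta'$ ones. Both pairs count the symbols of a prefix of $\y$, so $\alpha\le\alpha'$ or $\beta'\le\beta$. These two symbols therefore take part in at least
\[
|\alpha-a|+\beta+\alpha'+|\beta'-a|\ge a
\]
exchanges with a $0$ or a $1$. Summing over $i$ gives $2t'\ge2t+sa$. Thus $\{\x,\x'\}$ is a $(0,s,t')$-code whenever $t'<t+sa/2$.
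\end{IEEEproof}

\section{Upper Bound on the Size of $(\sD,\sI,t)$-Codes}\label{sec_upper}
We say that two sequences \emph{share $\theta$ symbols} if their multisets of symbols have a common sub-multiset of size $\theta$. The plan is to show that every large set contains two sequences with many pairs of short substrings sharing $\theta$ symbols. The channel can then sort the shared symbols into a common order.

\subsection{Finding substrings with shared symbols}
Plotkin's averaging argument finds two sequences whose overlaps are large in total. We need them to be large in many places simultaneously. The next lemma achieves this by weighting each pair by the product of its overlaps, in the spirit of dependent random choice \cite{FS}.

\begin{lemma}\label{lem_kernel}
Let $\Omega_1,\ldots,\Omega_r$ be sets of size at most $q$, and let $\cC$ be a finite set with $|\cC|>2q^r$. For each $\x\in\cC$ and $j\in[r]$, let $P_{\x,j}$ be a probability distribution on $\Omega_j$. Then there are distinct $\x,\x'\in\cC$ such that $\langle P_{\x,j},P_{\x',j}\rangle\ge1/(4|\Omega_j|)$ for at least $r/2$ indices $j$.
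\end{lemma}
\begin{IEEEproof}
Put $K_j(\x,\x')=|\Omega_j|\langle P_{\x,j},P_{\x',j}\rangle\in[0,q]$. If $U_j$ is uniform on $\Omega_j$, then
\[
K_j(\x,\x')-1=|\Omega_j|\langle P_{\x,j}-U_j,P_{\x',j}-U_j\rangle .
\]
So the matrices with entries $K_j(\x,\x')$ and $K_j(\x,\x')-1$ are both positive semidefinite. For $S\subseteq[r]$, let $Z_S=\sum_{\x,\x'}\prod_{j\in S}K_j(\x,\x')$. An entrywise product of positive semidefinite matrices is positive semidefinite, and so the sum of its entries is non-negative. Therefore $Z_{S\cup\{j\}}\ge Z_S$. In particular, $Z_{[r]}\ge|\cC|^2$.

Choose $(\x,\x')$ with probability $\prod_jK_j(\x,\x')/Z_{[r]}$. For each $j$,
\[
\Pr\big[K_j(\x,\x')<1/4\big]\le\frac{Z_{[r]\setminus\{j\}}}{4Z_{[r]}}\le\frac14 .
\]
By Markov's inequality, with probability at least $1/2$ this event occurs for at most $r/2$ indices. Also, $\Pr[\x=\x']\le|\cC|q^r/|\cC|^2<1/2$. So a suitable pair exists.
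\end{IEEEproof}

\begin{lemma}\label{lem_windows}
There is an absolute constant $C_1$ with the following property. Let $J,G,W,\theta$ be positive integers, put $h=q\theta^2/(GW^2)$ and $p=\lceil J/36\rceil$, and suppose that
\[
JG^2W\le n,\qquad W\ge6G\theta,\qquad J\ge G^2,\qquad h\ge G^2 .
\]
If $\cC\subseteq\Sigma_q^n$ and $\log|\cC|\ge C_1Jh\log(W/\theta)$, then there are distinct $\x,\x'\in\cC$, intervals $I_1<\cdots<I_p$ of length $W$, and intervals $I'_1<\cdots<I'_p$, such that $\x_{I_i}$ and $\x'_{I'_i}$ share $\theta$ symbols for every $i$.
\end{lemma}
\begin{IEEEproof}
Let $\lambda=\log(W/\theta)>2$. Since $q/h\le(W/\theta)^3$, we have $\log q=O(h\lambda)$. For an integer $R\ge h$, the number of multisets of at most $R$ symbols is
\begin{equation}\label{eq_multi}
\binom{q+R}{R}\le\big(e(1+q/h)\big)^R=2^{O(R\lambda)} .
\end{equation}
Call a function on $\cC$ \emph{cheap} if it takes $2^{O(Jh\lambda)}$ values. At most twice below, we replace $\cC$ by a largest subset on which a cheap function is constant. If $C_1$ is large enough, we still have $|\cC|>2q^{2J}$ afterwards.

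Divide the first $JG^2W$ positions into $J$ consecutive \emph{zones}, and divide each zone into $G^2$ \emph{windows} of length $W$. Set
\[
\alpha=\frac{G^2W^2}{324\,q\theta},\qquad \beta=\frac{\theta}{2^{14}h}.
\]
A position of a sequence is \emph{rare} if its symbol occurs at most $\alpha$ times in its zone. A position that is not rare is \emph{clustered} if its symbol occurs more than $\beta$ times in its window, and \emph{scattered} otherwise. Give each window a type held by at least a third of its positions. The list of window types takes at most $3^{JG^2}$ values and is cheap, so we may assume that it is the same for all members of $\cC$. Give each zone a type held by at least a third of its windows. One of the following three cases occurs.

\emph{Case 1: at least $J/3$ zones are rare.} Each such zone has at least $G^2W/9$ rare positions. Apply Lemma~\ref{lem_kernel} to the empirical distributions of the symbols at these positions, with $\Omega_j=\Sigma_q$. We obtain distinct $\x,\x'$ and at least $J/6$ zones in which
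\[
\sum_af(a)f'(a)\ge\frac{(G^2W/9)^2}{4q}=G^2\alpha\theta .
\]
Here $f(a)$ and $f'(a)$ count the rare positions of the zone that hold $a$ in $\x$ and in $\x'$. Write $f=\sum_If_I$ according to the $G^2$ windows $I$ of the zone. Some window satisfies $\sum_af_I(a)f'(a)\ge\alpha\theta$. All counts are at most $\alpha$, so $\sum_a\min\{f_I(a),f'(a)\}\ge\theta$. Pair this window of $\x$ with the whole zone of $\x'$, and keep $p$ such pairs.

\emph{Case 2: at least $J/3$ zones are clustered.} There are at least $J/9$ clustered windows, and we fix $p$ of them. Let $b=\lfloor\beta\rfloor+1$. Since $\lfloor f/b\rfloor\ge f/(2b)$ for $f\ge b$, each of these windows contains at least $W/(6b)\ge\theta/b$ disjoint bundles of $b$ equal symbols. In each window, record the symbols of $\lceil\theta/b\rceil\le\lceil2^{14}h\rceil$ bundles. By \eqref{eq_multi}, the record is cheap. Two distinct sequences with the same record share $\theta$ symbols in each of the $p$ windows.

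\emph{Case 3: at least $J/3$ zones are scattered.} Fix $z=\lceil J/(3G^2)\rceil$ of them, and note that $zG^2\le2J$. Consider one sequence and one of these zones. At most $G^2W/\alpha=324q\theta/W$ symbols occur more than $\alpha$ times in the zone. Put each of them in a set $H$ independently with probability $6G\theta/W\le1$. Then $\E|H|\le1944G^2h$, so $|H|\le2^{12}G^2h$ with probability more than $1/2$.

For a scattered window, let $X$ be the number of its scattered positions whose symbol is in $H$. We have $\E X\ge2G\theta$ and $\operatorname{Var}X\le\beta\,\E X$. Chebyshev's inequality gives $\Pr[X<G\theta]\le4\beta/\E X\le1/8$. So, with probability at least $3/4$, at least half of the scattered windows of the zone have $X\ge G\theta$. Consequently, there is a set $H$ with $|H|\le2^{12}G^2h$ for which at least $G^2/6$ windows have $X\ge G\theta$.

Record such a set $H$ and these windows for each of the $z$ zones. By \eqref{eq_multi}, the record takes $2^{O(zG^2h\lambda)}$ values and is cheap. We may therefore assume that it is the same throughout $\cC$. The number of recorded windows lies between $J/18$ and $2J$. Apply Lemma~\ref{lem_kernel} to these windows. For each one, let $\Omega_j$ be the set $H$ of its zone, and use the empirical distribution of the symbols counted by $X$. We obtain distinct $\x,\x'$ and at least $J/36$ windows in which the corresponding counts satisfy
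\[
\sum_{a\in H}f(a)f'(a)\ge\frac{(G\theta)^2}{4\cdot2^{12}G^2h}=\beta\theta .
\]
All these counts are at most $\beta$. Hence $\x$ and $\x'$ share $\theta$ symbols in each such window.
\end{IEEEproof}

\subsection{The upper bound}
Shared symbols can be sorted in two ways. If enough deletions are available, the channel first removes the symbols lying between them. Otherwise it moves the shared symbols past the others.

\begin{lemma}\label{lem_sort}
Let $\x,\x'$ satisfy the conclusion of Lemma~\ref{lem_windows}, with $p\theta\ge k$. They are confusable if either
\begin{enumerate}[$(a)$]
\item $pW\le m$ and $k(\theta-1)\le t$, or
\item $kW\le t$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Mark exactly $k$ positions of $\x$ in $I_1\cup\cdots\cup I_p$, at most $\theta$ in each interval, so that the symbols marked in $I_i$ form a sub-multiset of those of $\x'_{I'_i}$. Mark the same multiset in $\x'_{I'_i}$, and let $\y$ be the marked subsequence of $\x'$. Then $\y\in\cK_{\sD,\sI,t}(\x')$.

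Delete $\sD$ unmarked symbols from $\x$. In case (a), include all $pW-k\le\sD$ unmarked symbols of $I_1\cup\cdots\cup I_p$. At most $\theta$ symbols of each $I_i$ remain in case (a), and at most $W$ in case (b). Move the marked symbols of each interval to its front, one at a time, in the order prescribed by $\y$. This takes at most $k(\theta-1)$ transpositions in case (a) and at most $kW$ in case (b). Deleting the remaining $\sI$ unmarked symbols gives $\y$, and Lemma~\ref{lem_crit} applies.
\end{IEEEproof}

\begin{theorem}\label{thm_upper}
There is an absolute constant $C$ such that, under conditions \eqref{eq_H},
\[
\log M_q(n;\sD,\sI,t)\le C\Lambda\log(n/k).
\]
\end{theorem}
\begin{IEEEproof}
Let $G$ and $\theta$ be positive integers, to be chosen below, with $432G^3\le n/k$ and $\theta\le k/G^2$. Put $p=\lceil k/\theta\rceil$, $J=36p$ and $W=\lfloor n/(JG^2)\rfloor$. Then $36k/\theta\le J\le72k/\theta$. It follows that $J\ge G^2$, $W\ge6G\theta$ and
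\[
\frac{n\theta}{144kG^2}\le W\le\frac{n\theta}{36kG^2},\qquad
36^2\,\frac{qk^2G^3}{n^2}\le h\le144^2\,\frac{qk^2G^3}{n^2}.
\]
In particular $h\ge G^2$, so Lemma~\ref{lem_windows} applies. Provided that (a) or (b) of Lemma~\ref{lem_sort} holds, we obtain
\begin{equation}\label{eq_up}
\log M_q(n;\sD,\sI,t)=O\Big(\frac{qk^3G^3}{\theta n^2}\log\frac nk\Big).
\end{equation}
Let $G_0=\lceil\sqrt{n/m}\rceil$, and note that \eqref{eq_H} implies $t\ge10^9k\gamma^3$.

Suppose first that $432G_0^3\le n/k$. Then $\gamma=\sqrt{n/m}\ge G_0/2$. Take $G=G_0$ and $\theta=\lceil t/k\rceil\le2t/k\le2k^2/n\le k/G^2$. Condition (a) holds, since $pW\le n/(36G^2)\le m$. The right-hand side of \eqref{eq_up} is $O(\Lambda\log(n/k))$.

Suppose now that $432G_0^3>n/k$. Then $\gamma^3\ge n/(3456k)$, and so $t\ge n$. Take $G=1$ and $\theta=\lceil t/n\rceil\le2t/n\le k$. Condition (b) holds, since $kW\le n\theta/36\le t$. The right-hand side of \eqref{eq_up} is $O\big(\frac{qk^3}{tn}\log\frac nk\big)$, which is again $O(\Lambda\log(n/k))$.
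\end{IEEEproof}

\section{Lower Bound on the Size of $(\sD,\sI,t)$-Codes}\label{sec_lower}
We now show that Theorem~\ref{thm_upper} is tight up to its logarithmic factor. We first reduce all possible confusions to a small family of patterns. We then give a distribution on sequences under which every pattern is unlikely to occur.

Assume \eqref{eq_H} throughout this section, and set
\[
G=\lfloor\gamma\rfloor,\quad w=\Big\lfloor\frac{qk}{10^5n}\Big\rfloor,\quad L_0=\frac{256\,tn}{G^3k^2},\quad \ell=\Big\lceil\frac{L_0}{w}\Big\rceil,\quad L=w\ell,\quad N=\Big\lceil\frac nL\Big\rceil .
\]
We have $G^2\le n/m$ and $G^3\le n/k$. The bounds on $t$ give $w\le256qk/n\le L_0\le256k$. Therefore,
\begin{equation}\label{eq_par}
w\ge\frac{qk}{2\cdot10^5n}\ge\frac{5000\,n}{k},\qquad L_0\le L\le2L_0\le n,\qquad N\le\frac{2n}{w\ell}.
\end{equation}

\subsection{Patterns of confusable pairs}
Divide the positive integers into consecutive \emph{cells} of length $L$. The first $N$ cells cover $[n]$. A set $F\subseteq[N]$ determines a partition of these $N$ cells into \emph{groups}, as follows. Each cell outside $F$ is a group by itself. Each maximal string of consecutive cells in $F$ is cut, from the left, into groups of $G$ cells, the last of which may be shorter. Groups are numbered from left to right.

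\begin{definition}
A \emph{pattern} is a pair $(F,\phi)$, where $F\subseteq[N]$, $|F|\le2N/G^2$, and $\phi$ is a non-decreasing map from the first $N$ cells to the groups determined by $F$. An ordered pair $(\x,\x')$ \emph{fits} the pattern if there are at least $k/100$ positions $i$ such that the symbol $x_i$ occurs in $\x'$ in some cell $c$ with $i\in\phi(c)$.
\end{definition}

There are at most $2^N\binom{2N}{N}\le8^N$ patterns.

\begin{lemma}\label{lem_pattern}
If $\x$ and $\x'$ are confusable, then $(\x,\x')$ or $(\x',\x)$ fits some pattern.
\end{lemma}
\begin{IEEEproof}
Let $\y\in\cK_{\sD,\sI,t}(\x)\cap\cK_{\sD,\sI,t}(\x')$. In the derivation of $\y$ from $\x$, let $\iota(1)<\cdots<\iota(n-\sD)$ be the positions retained after the first $\sD$ deletions. In this proof, ``deleted'' refers to these deletions only. Let $\pi$ be the permutation made by the transpositions, and let $p_1<\cdots<p_k$ be the places of $\y$ in the permuted sequence. Put
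\[
i_r=\iota(\pi(p_r)),\qquad b_r=\iota(p_r).
\]
Then $y_r=x_{i_r}$, the positions $i_r$ are distinct, and $b_1<\cdots<b_k$.

Let $d=16t/k$. By \eqref{eq_disp}, the set $R$ of indices $r$ with $|\pi(p_r)-p_r|\le d$ has size at least $7k/8$. Consider a deleted position with $v$ retained positions to its left. For $r\in R$, it can lie between $b_r$ and $i_r$ only if $v+1-\lfloor d\rfloor\le p_r\le v+\lfloor d\rfloor$. This happens for at most $2d$ indices. Hence
\[
\sum_{r\in R}|i_r-b_r|\le dk+2d\sD\le2dm .
\]
So at most $k/8$ indices in $R$ have $|i_r-b_r|>16dm/k$. Our choice of $L_0$ ensures that $d\le L/16$ and $16dm/k\le GL$. Thus at least $3k/4$ indices satisfy
\begin{equation}\label{eq_good}
|\pi(p_r)-p_r|\le L/16\qquad\text{and}\qquad|i_r-b_r|\le GL .
\end{equation}

Let $F$ be the set of cells with at least $L/2$ deleted positions. Then $|F|\le2\sD/L\le2N/G^2$. Let $g(i)$ be the number of the group containing position $i$. If $r$ satisfies \eqref{eq_good}, then neither a cell outside $F$ nor a group of $G$ cells can lie strictly between $b_r$ and $i_r$. No two of the remaining groups are consecutive. Therefore $|g(i_r)-g(b_r)|\le2$.

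Define $i'_r$, $b'_r$, $F'$ and $g'$ for $\x'$ in the same way. At least $k/2$ indices satisfy \eqref{eq_good} for both sequences. The pair of differences $(g(i_r)-g(b_r),\,g'(i'_r)-g'(b'_r))$ takes one of $25$ values, so it is constant on at least $k/50$ of these indices. Along those indices, both $g(i_r)$ and $g'(i'_r)$ are non-decreasing.

List the distinct pairs $(g(i_r),g'(i'_r))$ in this order. Each pair has a coordinate whose value has not appeared earlier in that coordinate. After exchanging $\x$ and $\x'$ if necessary, the pairs with a new second coordinate account for at least $k/100$ indices. These pairs define a non-decreasing partial map from the groups of $F'$ to the groups of $F$. Extend it to a non-decreasing map on all groups of $F'$, and let $\phi(c)$ be the image of the group containing cell $c$. Since $x_{i_r}=x'_{i'_r}$, the pair $(\x,\x')$ fits $(F,\phi)$.
\end{IEEEproof}

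\subsection{A random construction}
Divide each cell into $w$ \emph{slots} of length $\ell$. Collect the cells into consecutive \emph{rounds} of $G^2$ cells, and the rounds into consecutive \emph{zones} of $G$ rounds. A round has $A=G^2w\le q$ slots. Put $Q=\lfloor q/A\rfloor$, so that $AQ\ge q/2$, and identify $[A]\times[Q]$ with a subset of $\Sigma_q$.

We generate a sequence by making the following choices independently.
\begin{itemize}
\item In each round, assign the \emph{labels} $1,\ldots,A$ to the slots by a uniformly random bijection.
\item For each zone $j$ and label $a$, choose a uniformly random \emph{value} $\xi_{j,a}\in[Q]$.
\end{itemize}
Fill each slot of zone $j$ that has label $a$ with $\ell$ copies of the symbol $(a,\xi_{j,a})$, and keep the first $n$ symbols.

Splitting a symbol into a label and a value is a standard device for deletion codes (see, e.g., \cite{GW}). Here each value is used in $G$ slots spread over its zone, which imitates the scattered positions of Lemma~\ref{lem_windows}.

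\begin{lemma}\label{lem_prob}
Let $\x,\x'$ be independent samples from this distribution. For each pattern $(F,\phi)$, the probability that $(\x,\x')$ fits it is at most $2^{180Nw^2/q-k/(100\ell)}$.
\end{lemma}
\begin{IEEEproof}
We work with the sequences before truncation, and denote the values of $\x'$ by $\xi'_{j,a}$. Call a slot $\sigma$ of $\x$ \emph{hit} if its symbol occurs in $\x'$ in a cell $c\le N$ with $\sigma\subseteq\phi(c)$. Let $Z$ be the number of slots hit. If $(\x,\x')$ fits the pattern, then $Z\ge k/(100\ell)$. By Markov's inequality, it suffices to prove that $\E\,2^Z\le2^{180Nw^2/q}$.

Fix the labels of $\x'$ and the values of $\x$. For a zone $j$ and a label $a$, consider the cells $c\le N$ of zone $j$ in which $\x'$ uses label $a$. Let $U_{j,a}$ be the set of slots in the union of the corresponding groups $\phi(c)$. There are at most $G$ such cells, and a group has at most $Gw$ slots. So $|U_{j,a}|\le A$. We claim that
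\begin{equation}\label{eq_U}
\sum_{j,a}|U_{j,a}|\le4Nw^2 .
\end{equation}
A group outside $F$ has $w$ slots, and the first $N$ cells of $\x'$ have $Nw$ slots. So such groups contribute at most $Nw^2$. A group $\Gamma$ inside $F$, consisting of $|\Gamma|$ cells, contributes at most $Aw|\Gamma|$ for each zone having a cell mapped to it. Since $\phi$ is non-decreasing, the image of a zone contains at most one group that is also in the image of an earlier zone. Only $\lceil N/G^3\rceil$ zones are involved. Hence the groups inside $F$ contribute at most
\[
Aw\Big(|F|+G\cdot\frac{N}{G^3}\Big)\le3Nw^2 ,
\]
which proves \eqref{eq_U}.

Let $z(\sigma)$ be the zone of a slot $\sigma$, and define
\[
Y_{j,a}=\frac1A\big|\{\sigma\in U_{j,a}:\xi_{z(\sigma),a}=\xi'_{j,a}\}\big|,\qquad Y=\sum_{j,a}Y_{j,a}.
\]
The variable $Y_{j,a}$ depends only on $\xi'_{j,a}$, lies in $[0,1]$, and has mean $|U_{j,a}|/(AQ)$. So these variables are independent, and $\E Y\le8Nw^2/q$ by \eqref{eq_U}. Since $e^{ey}\le1+15y$ on $[0,1]$, we get
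\begin{equation}\label{eq_Y}
\E\,e^{eY}\le e^{15\,\E Y}\le2^{180Nw^2/q}.
\end{equation}

Now fix the values of $\x'$ as well, so that only the labels of $\x$ are random. A slot $\sigma$ is hit exactly when its label lies in
\[
S_\sigma=\{a:\ \sigma\in U_{j,a}\text{ and }\xi_{z(\sigma),a}=\xi'_{j,a}\text{ for some }j\},
\]
and $\sum_\sigma|S_\sigma|\le AY$. For $r\le A$ we have $A(A-1)\cdots(A-r+1)\ge(A!)^{r/A}\ge(A/e)^r$. Different rounds are independent, so any $r$ distinct slots receive prescribed labels with probability at most $(e/A)^r$. Summing over all sets $T$ of slots in the first $N$ cells, we find that the conditional expectation of $2^Z$ is
\[
\sum_T\Pr[\text{every slot of }T\text{ is hit}]\le\prod_\sigma\Big(1+\frac{e|S_\sigma|}{A}\Big)\le e^{eY}.
\]
Together with \eqref{eq_Y}, this proves the lemma.
\end{IEEEproof}

\begin{theorem}\label{thm_lower}
There is an absolute constant $c>0$ such that, under conditions \eqref{eq_H},
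\[
\log M_q(n;\sD,\sI,t)\ge c\Lambda .
\]
\end{theorem}
\begin{IEEEproof}
By Lemmas~\ref{lem_pattern} and~\ref{lem_prob}, two independent samples are confusable with probability at most $2\cdot8^N\cdot2^{180Nw^2/q-k/(100\ell)}$. From \eqref{eq_par} and the definition of $w$,
\[
1+3N\le\frac{8n}{w\ell}\le0.0016\,\frac k\ell,\qquad
\frac{180Nw^2}{q}\le\frac{360\,nw}{q\ell}\le0.0036\,\frac k\ell .
\]
So the probability is at most $P=2^{-k/(250\ell)}$.

Draw $M=\lceil1/P\rceil$ independent samples. The expected number of confusable pairs is at most $\binom M2P\le M/2$. Take an outcome with at most $M/2$ such pairs, and discard one sample from each pair. Equal samples are confusable, so the remaining samples are distinct and form an $(\sD,\sI,t)$-code of size at least $1/(2P)$. Since $k/\ell=kw/L\ge5000$, the logarithm of this size is at least $k/(500\ell)$. Finally, \eqref{eq_par} and $G\ge\gamma/2$ give
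\[
\frac k\ell\ge\frac{kw}{2L_0}\ge\frac{qk^4G^3}{1024\cdot10^5\,tn^2}\ge\frac{\Lambda}{8192\cdot10^5}.
\]
\end{IEEEproof}

\begin{remark}
Let $k=\epsilon n$, $\sD=\delta n$ and $t=\tau n$, where $\epsilon\le1/512$, $q\ge10^9/\epsilon^2$ and $\tau\ge q\epsilon^2$ are fixed and $n$ is large. By Theorems~\ref{thm_upper} and~\ref{thm_lower}, the optimal rate in bits per symbol is within a factor $O(\log(1/\epsilon))$ of
\[
\frac{q\epsilon^3}{\tau}\min\Big\{1,\ \frac{\epsilon}{(\epsilon+\delta)^{3/2}}\Big\}.
\]
This expression equals $q\epsilon^3/\tau$ when there are no deletions, and it keeps that value until $\epsilon+\delta=\epsilon^{2/3}$. It falls to $q\epsilon^4/\tau$ when there are no insertions.
\end{remark}

Over a large enough alphabet, an arbitrarily small fraction of transpositions is enough to separate the two rates.

\begin{corollary}\label{cor_gap}
For every $\tau>0$ there are $c_\tau,C_\tau>0$ such that the following holds for all sufficiently large $q$ and all $n$ sufficiently large in terms of $q$ and $\tau$. If $s=n-\lceil10^5n/\sqrt q\rceil$ and $t=\lceil\tau n\rceil$, then
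\[
\frac1n\log M_q(n;0,s,t)\ge\frac{c_\tau}{\sqrt q},\qquad
\frac1n\log M_q(n;s,0,t)\le\frac{C_\tau\log q}{q}.
\]
\end{corollary}
\begin{IEEEproof}
For large $q$ and $n$, we have $10^5n/\sqrt q\le k\le2\cdot10^5n/\sqrt q$, so the first two conditions in \eqref{eq_H} hold. The quantity $k^3/n$ grows quadratically in $n$, so it eventually exceeds any fixed multiple of $n$.

For deletions, $\gamma=1$ and $qk^3/n^2=O(n/\sqrt q)$, which is at most $t$ when $q$ is large. Theorem~\ref{thm_upper} applies with $\Lambda=O(n/(\tau q))$.

For insertions, $\gamma^3=n/k$. Let $t'=\max\{t,10^{11}n\}\ge qk^2/n$. Theorem~\ref{thm_lower} gives a $(0,s,t')$-code whose size has logarithm $\Omega(qk^3/(t'n))$, which is at least $c_\tau n/\sqrt q$. This code is also a $(0,s,t)$-code.
\end{IEEEproof}

\section{Conclusion}\label{sec_concl}
We have shown that adjacent transpositions break the equivalence of insertions and deletions over every non-binary alphabet. In the high-noise, large-alphabet range \eqref{eq_H}, we determined the optimal rate for every split between the two error types, up to a factor $O(\log(n/k))$. For large $q$, the rates at the two extreme splits can differ by a factor $\Omega(\sqrt q/\log q)$.

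Several problems remain open. The first is to close the logarithmic gap between Theorems~\ref{thm_upper} and~\ref{thm_lower}. The second is to decide whether the asymptotic rates also differ over small alphabets, in particular for $q=3$ and $q=4$. It would also be interesting to include substitutions, and to attain the rate of Theorem~\ref{thm_lower} with efficiently decodable codes.

\end{document}
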